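# The Complexity of the Symmetrized ELBO: Tractable for One Hidden Layer, Cryptographically Hard for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a variational posterior over neuron permutations raises the ELBO of a Bayesian neural network by a mutual information term. The existing estimator recovers at most $\log K$ bits of this term from $K$ sampled permutations, and it was left open whether a better estimator can scale to large networks. We determine the complexity of this problem for mean-field Gaussian posteriors. If no two symmetrized layers are adjacent, and in particular for one hidden layer, the term can be estimated to any inverse polynomial accuracy in polynomial time. If two are adjacent, estimating it at width $n$, even to within $n^{1-\varepsilon}$, is complete for the statistical zero-knowledge class $\mathsf{SZK}_L$. An efficient estimator of the objective or of its gradient would therefore break quadratic residuosity and decisional Diffie–Hellman. Yet the problem is not NP-hard unless the polynomial hierarchy collapses. We also give a polynomial-time lower bound that recovers at least half of the term at every depth.

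## 1 Introduction

Variational inference (VI) for Bayesian neural networks usually fits a Gaussian with independent coordinates to the posterior over weights (Blundell et al., 2015). The true posterior is unchanged when the neurons of a hidden layer are permuted, and a single Gaussian cannot cover the resulting equivalent modes.

Gelberg et al. (2024) proposed averaging the Gaussian over the permutation group. They showed that this adds one term to the evidence lower bound (ELBO): the mutual information between a random permutation and the permuted weights. We call this term the *symmetry gain*. It can be of order $n\log n$ at width $n$, whereas their $K$-sample estimator never exceeds $\log K$. They identified estimation as the obstacle to using the method on larger models, and suggested importance sampling as a remedy.

This work asks whether any efficient estimator exists. The answer depends only on whether two symmetrized layers share a weight matrix. If none do, the gain is an expected log-permanent and can be estimated efficiently. Otherwise, estimating it is equivalent to estimating the output entropy of an arbitrary map in which each output bit reads four input bits. That problem is known to be complete for $\mathsf{SZK}_L$.

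The main step is to build, from such a map $f$, a network whose noisy and shuffled weights reveal $f(z)$ for a random input $z$ while hiding everything else about $z$. The Gaussian noise itself chooses the input.

**Contributions.** (1) We prove that, with two adjacent symmetrized layers, estimating the gain to within $n^{1-\varepsilon}$ is $\mathsf{SZK}_L$-hard, even when all variances equal one. Gradient estimation is hard as well. (2) We prove the matching upper bound for all depths and all mean-field Gaussians. (3) We give polynomial-time lower bounds that are exact when no two symmetrized layers are adjacent, and that always recover half of the gain.

**Related work.** Kurle et al. (2022) studied the ELBO gap caused by invariances of the likelihood. McAllester and Stratos (2020) proved a logarithmic limit for distribution-free lower bounds on mutual information computed from samples. Our hardness result also covers algorithms that read the variational parameters.

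For one layer, the symmetrized density is known to be a permanent (Han and Niles-Weed, 2024), and Jiao et al. (2025) note that such likelihoods can be approximated in polynomial time. Our one-layer algorithm is a direct use of this. For deeper networks, optimal weight matching is NP-hard (Ainsworth et al., 2023), and graph isomorphism with adversarial errors is hard under a random 3XOR hypothesis (O'Donnell et al., 2014). These results do not address the gain, which averages over the noise.

Our reduction uses parity gadgets (Cai et al., 1992), garbled tables (Yao, 1986) and threshold secret sharing (Shamir, 1979). Letting channel noise select the input of a garbled computation comes from Garg et al. (2015). Agrawal et al. (2020) used anti-concentration to obtain inverse polynomial error in that setting. Here the channel is Gaussian and the only available encoder is a uniformly random permutation of neurons.

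## 2 Preliminaries

**Notation.** Logarithms are in base 2, and $[T]=\{1,\dots,T\}$. An $L$-layer MLP has weights $\omega=(W_1,\dots,W_L,b_1,\dots,b_L)$ and hidden widths $d_1,\dots,d_{L-1}$. Layer $0$ is the input and layer $L$ is the output. A permutation $g_l$ of hidden layer $l$ moves the rows of $W_l$, the entries of $b_l$ and the columns of $W_{l+1}$. For a set $S$ of hidden layers, let $G=\prod_{l\in S}\mathrm{Sym}(d_l)$.

**The symmetry gain.** Let $q_\theta=\mathcal N(\mu,\mathrm{diag}(\sigma^2))$, where $\theta=(\mu,\sigma)$. Draw $\omega_0\sim q_\theta$ and an independent uniform $g\in G$. The law of $\omega=g\cdot\omega_0$ is the symmetrized posterior $q^G_\theta$. Define
$$\Gamma_S(\theta)=I(g;\omega)=\log|G|-H(g\mid\omega).$$
For an invariant prior, the ELBOs of $q_\theta^G$ and $q_\theta$ satisfy
$$\mathcal L^G_{\rm VI}(\theta)-\mathcal L_{\rm VI}(\theta)=H(q^G_\theta)-H(q_\theta)=\Gamma_S(\theta).\tag{1}$$
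This is Theorem 4.1 of Gelberg et al. (2024), whose proof applies to every $S$. So whenever the ordinary ELBO can be estimated, estimating the symmetrized ELBO is the same problem as estimating $\Gamma_S$.

**Estimation.** Algorithms receive the architecture, $S$ and a rational $\theta$. They may be randomized, and must meet the stated additive error with probability at least $2/3$. Taking medians raises this probability.

**Fact 2.1** (Jerrum et al., 2004). *The permanent of a nonnegative rational matrix can be approximated within a factor $1\pm\varepsilon$, with failure probability $\eta$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$.*

**Entropy of local maps.** For a map $f$ between bit strings, let $H(f)$ be the entropy of its output on a uniform input. The map is *4-local* if each output bit depends on at most four input bits. LOCAL ENTROPY is the problem of estimating $H(f)$ to within one bit for a given 4-local $f$.

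**Fact 2.2** (Applebaum et al., 2006; see also Dvir et al., 2011). *Given branching programs for the output bits of a map $F$, one can construct in polynomial time a 4-local map $\hat F$ of degree at most three over $\mathbb F_2$, and an integer $r$, with $H(\hat F)=H(F)+r$.*

The class $\mathsf{SZK}_L$ consists of the promise problems that have statistical zero-knowledge proofs whose honest verifier and simulator use logarithmic space. It contains graph isomorphism, quadratic residuosity, decisional Diffie–Hellman and an approximate closest vector problem (Dvir et al., 2011).

**Fact 2.3** (Dvir et al., 2011). *Estimating the entropy of degree-three maps over $\mathbb F_2$ to within an additive constant is complete for $\mathsf{SZK}_L$.*

By Fact 2.2, LOCAL ENTROPY is complete too. Throughout, completeness refers to randomized polynomial-time Turing reductions.

**Continuity of conditional entropy.** We use the following standard bound several times.

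**Lemma 2.4.** *Let $X,X'$ take values in a set of size at most $2^k$. If the laws of $(X,Y)$ and $(X',Y')$ are within total variation distance $\tau$, then*
$$|H(X\mid Y)-H(X'\mid Y')|\le\tau k+2\sqrt\tau.$$

*Proof.* Write the two laws as $(1-\tau)Q+\tau R$ and $(1-\tau)Q+\tau R'$. The mixture label has entropy at most $2\sqrt\tau$. Conditioning on it shows that both conditional entropies lie between $(1-\tau)H_Q(X\mid Y)$ and that number plus $\tau k+2\sqrt\tau$. ∎

## 3 Layerwise Estimation of the Symmetry Gain

**One layer.** Let $x_1,\dots,x_d$ be independent Gaussian vectors with densities $p_1,\dots,p_d$. The information that a uniformly shuffled copy carries about the shuffle is
$$\gamma=\log d!-\mathbb E\log\operatorname{per}(N),\qquad N_{ij}=\frac{p_i(x_j)}{p_j(x_j)}.\tag{2}$$
This holds because the shuffled density is $\operatorname{per}(p_i(x_j))/d!$.

**Forward and backward bounds.** A matrix between two symmetrized layers is permuted on both sides. We obtain tractable bounds by assigning each such matrix to just one of its two layers. For $l\in S$:

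1. The *forward block* is $(W_l,b_l)$, together with $W_{l+1}$ if $l+1\notin S$.
2. The *backward block* is $(b_l,W_{l+1})$, together with $W_l$ if $l-1\notin S$.

Each block contains one Gaussian vector for each neuron of layer $l$. Let $\gamma_l^\to$ and $\gamma_l^\leftarrow$ be the corresponding values of (2). Put $\Gamma^\to=\sum_{l\in S}\gamma^\to_l$ and $\Gamma^\leftarrow=\sum_{l\in S}\gamma^\leftarrow_l$.

**Theorem 3.1.** *For every architecture, $S$ and $\theta$,*
$$\max(\Gamma^\to,\Gamma^\leftarrow)\le\Gamma_S\le\Gamma^\to+\Gamma^\leftarrow.$$
*If $S$ contains no two adjacent layers, then $\Gamma_S=\Gamma^\to=\Gamma^\leftarrow$. Both $\Gamma^\to$ and $\Gamma^\leftarrow$ can be estimated to within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

The proof is in Appendix A. By (1), $\mathcal L_{\rm VI}+\max(\Gamma^\to,\Gamma^\leftarrow)$ is a lower bound on the log evidence that retains at least half of the gain. The $K$-sample bound needs $K\ge2^{\Gamma_S/2}$ to do the same.

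**Gradients.** The next identity holds for any group $G$ of coordinate permutations. It therefore applies to $\Gamma_S$ and to each one-layer term.

**Proposition 3.2.** *Let $\omega=\mu+\sigma\odot\xi$ with $\xi$ standard Gaussian. Draw $g'\in G$ with probability proportional to $q_\theta(g'^{-1}\cdot\omega)$, and put $v=(\omega-g'\cdot\mu)/(g'\cdot\sigma)^2$, coordinatewise. Then the gain $\Gamma$ satisfies*
$$(\ln2)\,\nabla_\mu\Gamma=\mathbb E[v],\qquad(\ln2)\,\nabla_\sigma\Gamma=\mathbb E[\xi\odot v]-1/\sigma.$$

The proof is also in Appendix A. A stochastic gradient of either layerwise bound thus requires one random bipartite matching per layer.

## 4 Complexity of the Symmetrized ELBO

**Hardness.** Our main theorem shows that the missing part of the gain can encode the entropy of any local map.

**Theorem 4.1.** *Fix $L\ge3$, a set $S$ containing two adjacent hidden layers, and $\varepsilon\in(0,1)$. There is a randomized polynomial-time algorithm that, given a 4-local map $f$, outputs a width $n$, rationals $\alpha,\beta$, and two mean vectors $\mu_0,\mu_1$ for the MLP with scalar input and output and all hidden widths $n$. The means are integers of magnitude $O(n\sqrt{\log n})$. With probability at least $0.99$, every real $x$ with*
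$$\big|x-\big(\Gamma_S(\mu_1,\mathbf 1)-\Gamma_S(\mu_0,\mathbf 1)\big)\big|\le2n^{1-\varepsilon}$$
*satisfies $|\alpha x+\beta-H(f)|\le1$.*

The proof, in Appendix B, has three steps.

1. **Erasures evaluate $f$ on a random input.** Garbled tables reveal only $f(z)$ if the observer holds exactly one of two keys for each of the $m$ input bits. Independent erasures achieve this with probability at most $2^{-m}$. We instead create many key pairs, reveal each key rarely, and let the $i$-th pair with a revealed key supply input $i$. Secret sharing ensures that fewer than $m$ such pairs give no information, and that more than $m$ give a known amount. The remaining case has probability at least $1/(4m)$ and gives about $H(f)$ bits.
2. **Gaussian noise simulates erasures.** A random linear code near the decoding threshold either reveals a long key or hides all of it, up to inverse polynomial error.
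3. **Permutations supply the masks.** We design one weight matrix whose stabilizer, sampled uniformly, generates all the secret randomness of the tables.

The noise is essential. As a common standard deviation tends to zero, the gain tends to $\log|G|-\log|\mathrm{Stab}(\mu)|$. Computing this limit reduces to graph isomorphism (Mathon, 1979), which takes quasipolynomial time (Babai, 2016).

**A matching upper bound.** The gain is never harder to estimate than the entropy of a local map.

**Theorem 4.2.** *For arbitrary architectures, $S$ and $\theta$, estimating $\Gamma_S(\theta)$ to within $\varepsilon$ reduces to LOCAL ENTROPY in time polynomial in the input length and $1/\varepsilon$.*

The proof is in Appendix C. Together, the three theorems classify every choice of symmetrized layers.

**Corollary 4.3.** *Fix $L$ and $S$.*

1. *If $S$ contains no two adjacent layers, $\Gamma_S$ can be estimated to any inverse polynomial accuracy in randomized polynomial time.*
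2. *Otherwise, estimating $\Gamma_S$ at width $n$ is $\mathsf{SZK}_L$-complete, for every accuracy from inverse polynomial to $n^{1-\varepsilon}$.*
3. *None of these problems is NP-hard unless the polynomial hierarchy collapses.*

*Proof.* Part 1 is Theorem 3.1. Part 2 follows from Theorems 4.1 and 4.2 and Fact 2.3. For part 3, NP-hardness would give $\mathsf{NP}\subseteq\mathsf{BPP}^{\mathsf{SZK}}$. The latter class lies in $\mathsf{AM}\cap\mathsf{coAM}$ (Mahmoody and Xiao, 2010), and $\mathsf{NP}\subseteq\mathsf{coAM}$ collapses the hierarchy (Boppana et al., 1987). ∎

**Consequences for training.** Part 2 applies to importance sampling, stratified sampling, learned critics and any other polynomial-time estimator. Training needs only gradients, but those are hard too.

**Corollary 4.4.** *Let $S$ contain two adjacent layers, and let $\sigma=\mathbf 1$. Either of the following would solve every problem in $\mathsf{SZK}_L$ in randomized polynomial time:*

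1. *an estimator of $\nabla_\mu\Gamma_S$ with Euclidean bias at most $\eta$, whose running time and variance are polynomial in the input length, $\|\mu\|_2$ and $1/\eta$;*
2. *an algorithm with such a running time that, given $\mu$ and $\omega$, samples the conditional law of $g$ given $\omega$ to within total variation distance $\eta$.*

*Proof.* By Proposition 3.2,
$$(\ln2)\nabla_\mu\Gamma_S=\mu-\mathbb E[g'\cdot\mu],$$
where $g'$ has weights proportional to $\exp\langle\mu+\xi,g'\cdot\mu\rangle$. Since $\|g'\cdot\mu\|_2=\|\mu\|_2$, a sampler as in part 2 gives an estimator as in part 1. Polynomially many digits of $\xi$ suffice for this.

Differentiating the display shows that the gradient is Lipschitz on the segment $[\mu_0,\mu_1]$ of Theorem 4.1, with a constant polynomial in $n$. Averaging estimates of $\langle\nabla_\mu\Gamma_S,\mu_1-\mu_0\rangle$ over a polynomial grid on this segment therefore gives $\Gamma_S(\mu_1,\mathbf 1)-\Gamma_S(\mu_0,\mathbf 1)$ to within one. Theorem 4.1 then solves LOCAL ENTROPY. ∎

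## 5 Conclusion

The symmetry gain of a mean-field posterior can be estimated efficiently when no weight matrix is permuted on both sides. One such matrix makes the problem complete for $\mathsf{SZK}_L$, and further depth adds no difficulty. Under standard cryptographic assumptions, a general polynomial-time method for deep networks must therefore use a relaxation. The layerwise bounds give one that loses at most half of the gain.

**Limitations.** The hardness results concern the worst case over variational parameters. They do not show that training reaches hard parameters, or that finding a maximizer is hard. Permanent approximation has a running time of high degree, and we have not tested the layerwise bounds experimentally.

**Future directions.** The best fraction of the gain that can be recovered in polynomial time is open. Theorem 3.1 achieves $1/2$, while Theorem 4.1 excludes only relative errors of order $n^{-c}$ with $c>0$. It would also be useful to classify continuous symmetries in the same way.

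## A Layerwise Estimation Proofs

**Proof of Theorem 3.1.** The chain rule gives $\Gamma_S=\sum_{l\in S}I(g_l;\omega\mid g_{<l})$.

*Lower bound.* The forward block of layer $l$ is moved only by $g_l$ and, if $l-1\in S$, by $g_{l-1}$. Given $g_{<l}$ we can undo the latter. What remains is the forward block of $g_l\cdot\omega_0$, so $I(g_l;\omega\mid g_{<l})\ge\gamma_l^\to$. Summing gives $\Gamma_S\ge\Gamma^\to$. The chain rule in reverse order gives $\Gamma_S\ge\Gamma^\leftarrow$.

*Upper bound.* The permutations are independent, so
$$I(g_l;\omega\mid g_{<l})\le I\big(g_l;\omega\mid(g_k)_{k\ne l}\big)=I(g_l;g_l\cdot\omega_0).$$
Let $X$ be the forward block of $g_l\cdot\omega_0$, and let $Y$ consist of the other coordinates on which $g_l$ acts. Then $Y$ is part of the backward block, and $X,Y$ are independent given $g_l$. Hence
$$I(g_l;g_l\cdot\omega_0)=I(g_l;X,Y)\le I(g_l;X)+I(g_l;Y)\le\gamma_l^\to+\gamma_l^\leftarrow.$$
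If $S$ has no adjacent layers, $Y$ is empty and the two blocks coincide. This gives the claimed equality.

*Estimation.* It suffices to estimate $\mathbb EZ$ for $Z=\log\operatorname{per}(N)$ in (2). The diagonal entries of $N$ equal one, so $Z\ge0$. The columns are independent and every entry has mean one, so $\mathbb E\operatorname{per}(N)=d!$. Markov's inequality gives $\Pr(Z>\log d!+t)\le2^{-t}$.

Truncating $Z$ at $\log d!+\log(8/\varepsilon)$ therefore changes its mean by at most $\varepsilon/4$. By Hoeffding's inequality, polynomially many samples of the truncated variable suffice. Each is evaluated using Fact 2.1.

For numerical precision, note that with probability at least $1-\eta$ all entries of $N$ are at most $B=d^2/\eta$. Entrywise errors of size $\kappa\le1$ then change the permanent by at most $d\cdot d!\,(B+1)^d\kappa$. Since the permanent is at least one, polynomially many digits suffice. ∎

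**Proof of Proposition 3.2.** An invariant function has the same expectation under $q_\theta$ and $q^G_\theta$. Therefore
$$(\ln2)H(q_\theta^G)=-\mathbb E\ln q^G_\theta(\mu+\sigma\odot\xi).$$
We may differentiate under the expectation, because the derivatives grow polynomially in $\xi$, locally uniformly in $\theta$. The score $\partial_\theta\ln q^G_\theta(\omega)$ is invariant in $\omega$, so it has mean zero. The remaining term involves $-\nabla_\omega\ln q^G_\theta(\omega)=\mathbb E[v\mid\omega]$. The chain rule and $(\ln2)H(q_\theta)=\sum_i\ln\sigma_i+\text{const}$ give both formulas. ∎

## B Hardness Proof

We pass through an intermediate model.

**Table systems.** A *table system* consists of a uniform secret $\rho\in\mathbb F_2^T$ and finitely many *arrays* and *tables*. Each array and each table has a *scope*, which is a subset of $[T]$ of size at most four.

An array $u$ with scope $D(u)$ consists of bits $u(s)$ for $s\in\mathbb F_2^{D(u)}$. All array bits are uniform, mutually independent and independent of $\rho$. An array with empty scope is a single bit.

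A table $e$ is specified by a function $b_e:\mathbb F_2^{D(e)}\to\mathbb F_2$ and a set $U(e)$ of arrays whose scopes lie in $D(e)$. Its entries are
$$t_e(s)=b_e(s+\rho)+\sum_{u\in U(e)}u(s),\qquad s\in\mathbb F_2^{D(e)}.\tag{3}$$
Here and below, vectors are restricted to the relevant scope.

An observer sees all table entries. The rest of the observer's *view* takes one of two forms.

- In a **Gaussian system**, some arrays are *exposed*. For each exposed $u$ and each $s$, the observer sees $(-1)^{u(s)}$ plus independent $\mathcal N(0,\tfrac12)$ noise.
- In an **erasure system**, some arrays are grouped into disjoint *bundles*. The arrays in a bundle have a common scope $D$, and the bundle has one *slot* for each $s\in\mathbb F_2^D$. Slots *open* independently, with a probability specified for each bundle. The observer sees which slots are open. For an open slot $s$, the observer also sees $u(s)$ for every $u$ in the bundle.

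The *leakage* of a system is $I(\rho;\text{view})$. Its *size* is $T$, plus the number of arrays, plus $\sum_e(1+|U(e)|)$.

The following lemmas are the three steps of the reduction. We first deduce the theorem and then prove them.

**Lemma B.1.** *Given a 4-local map $f$ on $m$ bits, one can construct in polynomial time an erasure system and rationals $c$ and $p\ge1/(4m)$ such that the leakage is within $p/10$ of $c+pH(f)$. All opening probabilities lie between an inverse polynomial and $1/2$.*

**Lemma B.2.** *Given an erasure system of size $M$ with opening probabilities in $[\eta,1-\eta]$, one can construct in randomized time $\mathrm{poly}(M,1/\eta)$ a Gaussian system with the same secret. With probability at least $0.99$, the two leakages differ by at most $\eta$.*

**Lemma B.3.** *Fix $L$ and $S$ as in Theorem 4.1. Given a Gaussian system of size $M$, one can construct in polynomial time integer means $\mu_0,\mu_1$ of magnitude $O(n\sqrt{\log n})$, at width $n=CM$ for an absolute constant $C$, such that*
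$$\big|\Gamma_S(\mu_1,\mathbf 1)-\Gamma_S(\mu_0,\mathbf 1)-H(\rho\mid\mathrm{view})\big|\le1.$$

**Proof of Theorem 4.1.** Apply Lemma B.1, and then Lemma B.2 with an inverse polynomial $\eta\le p/10$. With probability at least $0.99$, this gives a Gaussian system of polynomial size $M$ with
$$|H(\rho\mid\text{view})-(T-c-pH(f))|\le p/5.$$
Take $Q$ independent copies of this system, with separate secrets. This multiplies both the size and the conditional entropy by $Q$. Apply Lemma B.3, so that $n=CQM$.

For $Q=\lceil(120\,CMm)^{1/\varepsilon}\rceil$ we have
$$\frac{2n^{1-\varepsilon}+1}{Q}\le3CMQ^{-\varepsilon}\le\frac1{40m}\le\frac p{10}.$$
Hence, for any $x$ as in the theorem, $(T-c-x/Q)/p$ is within $3/10$ of $H(f)$. ∎

### B.1 From local maps to erasure systems

**Proof of Lemma B.1.** Discard any constant output bits of $f$. Set
$$\delta=\frac1{40m^2},\qquad\pi=2\delta-\delta^2,\qquad T=\lfloor m/\pi\rfloor.$$
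For each $j\in[T]$, create a bundle with scope $\{j\}$ and opening probability $\delta$. We call it *party* $j$, and will specify its arrays below. Its slots are $(j,0)$ and $(j,1)$.

Let $J$ be the set of parties with at least one open slot, so $|J|\sim\mathrm{Bin}(T,\pi)$. Put
$$p=\Pr(|J|=m),\qquad c=\mathbb E\big[|J|\,\mathbf 1\{|J|>m\}\big].$$
The mode of $|J|$ is $\lfloor(T+1)\pi\rfloor=m$, and Markov's inequality gives $\Pr(|J|<2m)\ge1/2$. Thus $p\ge1/(4m)$.

*Step 1: an ideal release mechanism.* A *rule* $(D,b,\Phi)$ consists of a scope $D$, a function $b:\mathbb F_2^D\to\mathbb F_2$ and a condition $\Phi$ on $J$. For each $s\in\mathbb F_2^D$, the rule *releases* the bit $b(s+\rho)$ if $\Phi$ holds and all the slots $(j,s_j)$, $j\in D$, are open. We use two kinds of rules.

- **Evaluation rules.** Consider an output bit of $f$ that reads inputs $i_1<\dots<i_a$. For every $j_1<\dots<j_a$ in $[T]$, create a rule with $D=\{j_1,\dots,j_a\}$. Let $b(s)$ be the value of the output bit when each input $i_r$ is set to $s_{j_r}$. The condition is that, for every $r$, the set $J$ has at least $i_r-1$ elements below $j_r$ and at least $m-i_r$ elements above $j_r$.
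- **Overflow rules.** For every $j$, create a rule with $D=\{j\}$, $b(s)=s_j$ and the condition $|J|\ge m+1$.

The number $R$ of rules is polynomial. Fix the open slots of the parties. The information released about $\rho$ is the entropy of the released bits. These bits depend only on $(\rho_j)_{j\in J}$, and there are three cases.

If $|J|<m$, nothing is released. Indeed, an evaluation rule needs $j_r\in J$ and at least $m-1$ further elements of $J$.

If $|J|>m$, the overflow rules reveal $\rho_j$ for every $j\in J$. The information is exactly $|J|$.

If $|J|=m$, write $J=\{j(1)<\dots<j(m)\}$. No overflow rule releases anything. An evaluation rule releases something exactly when $j_r=j(i_r)$ for all $r$. Suppose each $j\in J$ has just one open slot, $(j,x_j)$. Then the released bits are exactly $f(z)$, where
$$z_i=x_{j(i)}+\rho_{j(i)}.$$
Since $z$ is uniform, the information is $H(f)$. Given $J$, the probability that some party has two open slots is at most $m\delta^2/\pi\le m\delta$. In that event the information still lies in $[0,m]$, as does $H(f)$.

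The expected information released is therefore within $pm^2\delta=p/40$ of $c+pH(f)$.

*Step 2: implementing a rule.* Let $\nu=11000\,RTm$. For each rule $(D,b,\Phi)$, make $\nu^3$ copies of the following construction, using new arrays in every copy.

After trivial requirements are dropped, $\Phi$ is a conjunction of requirements $|J\cap B|\ge h$ with $h\ge1$. Fix a field of characteristic two with more than $T$ elements, and distinct nonzero elements $a_1,\dots,a_T$ in it. For each requirement, take a uniform polynomial $P$ of degree less than $h$, and give party $j\in B$ the *share* $P(a_j)$. Let $\zeta$ be the sum, over all requirements, of the first bit of $P(0)$.

By interpolation, the shares held by $J$ determine $\zeta$ if $\Phi$ holds. Otherwise $\zeta$ is uniform and independent of those shares. Represent the bits of the polynomials' coefficients by arrays with empty scope, belonging to no bundle. Then $\zeta$ and every bit of every share are sums of such arrays.

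For each bit $\chi$ of a share of party $j$, add a new array $k'$ to party $j$ and publish the table
$$\chi+k'(s),\qquad s\in\mathbb F_2^{\{j\}}.\tag{4}$$
Next, for each $j\in D$, add a new array $k_j$ to party $j$. Create one more array $k_0$ with scope $D$, forming its own bundle with opening probability $\nu^{-2}$. Publish the table
$$b(s+\rho)+\zeta+\sum_{j\in D}k_j(s_j)+k_0(s),\qquad s\in\mathbb F_2^D.\tag{5}$$
Both (4) and (5) have the form (3).

*Step 3: the implementation reveals only the released bits.* Call the pattern of open slots *good* if:

- in every copy, at most one slot of $k_0$ is open; and
- for every rule and every $s$, slot $s$ of $k_0$ is open in some copy.

A bundle has at most 16 slots, so the pattern fails to be good with probability at most
$$R\big(120\,\nu^3\nu^{-4}+16e^{-\nu}\big)\le136R/\nu.$$

Fix a good pattern and a value of $\rho$. The copies are then independent, so consider one of them. An entry of (4) at a closed slot is masked by a bit that appears nowhere else in the view. The same is true of an entry of (5) at a closed slot of $k_0$. These entries are independent uniform bits and may be discarded.

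What remains is equivalent to the array values at open slots, the shares held by $J$, and at most one further bit,
$$b(s+\rho)+\zeta+\sum_{j\in D}k_j(s_j),$$
where $s$ is the open slot of $k_0$. The first two items have a law that does not depend on $\rho$. If some slot $(j,s_j)$ is closed, then $k_j(s_j)$ makes the further bit uniform and independent of the rest. If $\Phi$ fails, then $\zeta$ does so. In the remaining case, the observer learns exactly $b(s+\rho)$.

So, on a good pattern, the view determines the released bits, and its law depends on $\rho$ only through them. The information it carries about $\rho$ is the same as in Step 1. Patterns that are not good change the expectation by at most $136RT/\nu\le1/(80m)\le p/20$. The total error is at most $p/40+p/20<p/10$. ∎

### B.2 From erasures to Gaussian noise

For $x\in\mathbb F_2^\ell$, let $E(x)$ equal $x$ with probability $\delta$, and $\bot$ otherwise. Given matrices $A\in\mathbb F_2^{r\times N}$ and $B\in\mathbb F_2^{\ell\times N}$, define
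$$O(x)=(y,\;Ac,\;Bc+x),$$
where $c\in\mathbb F_2^N$ is uniform and $y_i=(-1)^{c_i}+\mathcal N(0,\tfrac12)$ with independent noise.

The next lemma combines random binning (Slepian and Wolf, 1973) with the leftover hash argument (Impagliazzo et al., 1989).

**Lemma B.4.** *Given $\ell$, $\eta$ and $\delta\in[\eta,1-\eta]$, one can compute $N,r\le\mathrm{poly}(\ell,1/\eta)$ in polynomial time so that the following holds for uniform $A,B$. There are randomized maps $\mathrm{Dec}$ and $\mathrm{Sim}$, depending on $A,B$, with*
$$\mathbb E_{A,B}\max_x\Big[\mathrm{TV}\big(\mathrm{Dec}(O(x)),E(x)\big)+\mathrm{TV}\big(\mathrm{Sim}(E(x)),O(x)\big)\Big]\le\eta.$$

The two maps are used only in the analysis, so they need not be efficient.

*Proof.* Let $\eta'=\eta/5$ and $\Delta=\lceil\log(1/\eta')\rceil$. The variable
$$\iota=-\log\Pr(c\mid y)=\sum_{i=1}^N\log\big(1+e^{-4(-1)^{c_i}y_i}\big)$$
is a sum of i.i.d. terms. Their mean $h>0$ and variance $v>0$ are absolute constants, and their third moment is finite.

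Let $\kappa$ be the $\delta$-quantile of the standard normal law. By numerical integration, choose an integer $r$ within distance one of $\Delta+Nh+\kappa\sqrt{Nv}$. For a sufficiently large $N=\mathrm{poly}(\ell,1/\eta)$ we have $r\ge\Delta$, and the Berry–Esseen theorem gives
$$|\Pr(\iota\le r-\Delta)-\delta|\le\eta',\qquad\Pr(r-\Delta<\iota<r+\ell+2\Delta)\le\eta'.\tag{6}$$

*Decoding.* The list $\{c':\Pr(c'\mid y)\ge2^{\Delta-r}\}$ has at most $2^{r-\Delta}$ elements. If exactly one of them satisfies $Ac'=Ac$, let Dec output $(Bc+x)+Bc'$. Otherwise let it output $\bot$.

Averaged over $A$, the probability that some $c'\ne c$ in the list satisfies $Ac'=Ac$ is at most $2^{-\Delta}\le\eta'$. This event does not depend on $x$. Outside it, Dec outputs $x$ if $\iota\le r-\Delta$, and $\bot$ otherwise. By (6), the first term of the lemma contributes at most $2\eta'$.

*Simulation.* On input $x$, let Sim sample $O(x)$ conditioned on $\iota\le r-\Delta$. On input $\bot$, let it sample $y$ conditioned on $\iota\ge r+\ell+2\Delta$ and append $r+\ell$ uniform bits.

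Fix $y$, and let $w$ be the restriction of $\Pr(\cdot\mid y)$ to $\{\iota\ge r+\ell+2\Delta\}$. Compare the image of $w$ under $c\mapsto(Ac,Bc)$ with the flat measure of the same total mass. Distinct vectors collide with probability $2^{-r-\ell}$, so the expected squared $\ell_2$ distance is at most
$$\sum_cw(c)^2\le2^{-r-\ell-2\Delta}.$$
By Cauchy–Schwarz, the expected $\ell_1$ distance is at most $2^{-\Delta}\le\eta'$. Adding $x$ to $Bc$ does not change this distance.

Now split the law of $O(x)$ according to the three ranges of $\iota$. By (6), their masses differ from $\delta$, $0$ and $1-\delta$ by at most $\eta'$, $\eta'$ and $2\eta'$. The expected $L^1$ error of Sim is thus at most $5\eta'$, uniformly in $x$. The second term of the lemma contributes at most $5\eta'/2$, so the sum is less than $\eta$. ∎

**Proof of Lemma B.2.** Consider a bundle $u_1,\dots,u_\ell$ with opening probability $\delta$. Apply Lemma B.4 with an accuracy $\eta_1\le\eta$, and draw $A,B$. Add $N$ exposed arrays $c_1,\dots,c_N$ with the bundle's scope. Add $r+\ell$ tables that publish
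$$Ac(s)\quad\text{and}\quad Bc(s)+(u_1(s),\dots,u_\ell(s)).$$
Do this for every bundle, and expose no other arrays.

Condition on $\rho$ and the original arrays. The erasure view consists of the original tables and an independent sample of $E(x)$ for each slot with content $x$. The Gaussian view is the same with $O(x)$ in place of $E(x)$.

There are at most $16M$ slots. By Markov's inequality, with probability at least $0.99$ over the matrices, the errors in Lemma B.4 sum over all slots to at most $\tau=1600M\eta_1$. Applying Dec or Sim slot by slot then turns either view into the other, up to total variation $\tau$ jointly with $\rho$.

By data processing and Lemma 2.4, the leakages differ by at most $\tau T+2\sqrt\tau$. This is at most $\eta$ for a suitable $\eta_1=1/\mathrm{poly}(M,1/\eta)$. ∎

### B.3 From Gaussian systems to networks

**Proof of Lemma B.3.** *Step 1: short tables.* Consider a table $e$ with $U(e)=\{u_1,\dots,u_k\}$. Introduce unexposed arrays $v_0,\dots,v_k$ with scope $D(e)$, and replace $e$ by the $k+2$ tables
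$$b_e(s+\rho)+v_0(s),\qquad v_{i-1}(s)+u_i(s)+v_i(s)\quad(1\le i\le k),\qquad v_k(s).$$
They sum to $t_e$. The first $k+1$ are uniform and independent of the original system. Hence $H(\rho\mid\text{view})$ is unchanged, and the size grows by at most a constant factor. We may therefore assume that every table $e$ uses at most three arrays, one of which has scope $D(e)$.

*Step 2: the network.* Let $l,l+1\in S$. Create the following neurons.

- In layer $l$, a *literal neuron* $(u,s,\beta)$ for each array $u$, each $s\in\mathbb F_2^{D(u)}$ and each $\beta\in\mathbb F_2$.
- In layer $l+1$, a *frame neuron* $(j,\alpha)$ for each $j\in[T]$ and each $\alpha\in\mathbb F_2$.
- In layer $l+1$, a *table neuron* $(e,s,a)$ for each table $e$, each $s\in\mathbb F_2^{D(e)}$ and each $a\in\mathbb F_2^{U(e)}$.

Pad every hidden layer to width $n=CM$. Color the neurons above by their first coordinate, and give each padding neuron its own color. Number the colors by distinct integers in $[Ln]$.

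Let $\lambda=\lceil10\sqrt{\ln(Ln)}\rceil$. The nonzero entries of $\mu_0$ are as follows.

- **Colors.** The bias of each hidden neuron is $\lambda$ times its color.
- **Edges.** The matrix $W_{l+1}$ has entry $\lambda$ between $(u,s,\beta)$ and $(j,s_j)$ for each $j\in D(u)$. It also has entry $\lambda$ between $(e,s,a)$ and $(u,s,a_u)$ for each $u\in U(e)$.
- **Marks.** A table neuron $(e,s,a)$ is *marked* if $\sum_ua_u=b_e(s)$. Its weight into the first neuron of layer $l+2$ is then $\lambda$.
- **Soft weights.** For each exposed $u$, the weight from the first neuron of layer $l-1$ into $(u,s,\beta)$ is $(-1)^\beta$.

The vector $\mu_1$ is the same, except that the frame neurons $(j,0)$ are also marked.

*Step 3: removing irrelevant noise.* Let $\mu\in\{\mu_0,\mu_1\}$ and $\omega=g\cdot(\mu+\xi)$. Define $\omega^\circ=g\cdot(\mu+\xi^\circ)$, where $\xi^\circ$ keeps only the noise on the soft weights.

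The biases in $\omega^\circ$ show where the soft weights are. Adding new noise to all other coordinates reproduces the joint law of $(g,\omega)$. Hence $H(g\mid\omega^\circ)\le H(g\mid\omega)$.

Conversely, start from $\omega$. Round the biases to multiples of $\lambda$, locate the soft weights, and round all other coordinates. This recovers $\omega^\circ$ unless some $|\xi_i|\ge\lambda/2$. There are at most $2Ln^2$ coordinates, so the failure probability is at most
$$4Ln^2e^{-\lambda^2/8}\le4(Ln)^{-10}.$$
Since $\log|G|\le Ln^2$, data processing and Lemma 2.4 give
$$|H(g\mid\omega)-H(g\mid\omega^\circ)|\le1/2.\tag{7}$$

*Step 4: the stabilizer.* Let $\mathcal A\le G$ be the subgroup that preserves the colors and edges. We claim that its elements are exactly the maps that fix all padding neurons and act by
$$
\begin{aligned}
(j,\alpha)&\mapsto(j,\ \alpha+\rho_j),\\
(u,s,\beta)&\mapsto\big(u,\ s+\rho,\ \beta+u(s+\rho)\big),\\
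(e,s,a)&\mapsto\big(e,\ s+\rho,\ (a_u+u(s+\rho))_{u\in U(e)}\big),
\end{aligned}\tag{8}
$$
with one element for each choice of $\rho$ and of all the array bits.

Each map (8) preserves colors and edges by inspection. Conversely, an element of $\mathcal A$ fixes the padding neurons, and its action on the frame neurons defines $\rho$. The neurons $(u,s,0)$ and $(u,s,1)$ are the only ones of color $u$ adjacent to all the $(j,s_j)$ with $j\in D(u)$. This forces the second line of (8) and defines the array bits. Finally, a table neuron is determined by its color and its neighbors, because one of its arrays has full scope. This forces the third line.

A uniform $h\in\mathcal A$ is therefore the same as a uniform choice of the secret and the arrays.

*Step 5: identifying the view.* The colors and edges in $\omega^\circ$ reveal exactly the coset $g\mathcal A$. Undoing a fixed representative of this coset leaves $h\cdot(\mu+\xi^\circ)$, where $h$ is uniform in $\mathcal A$ and independent of the coset. Thus
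$$H(g\mid\omega^\circ)=H\big(h\mid h\cdot(\mu+\xi^\circ)\big).$$

By (8), the neuron $(e,s,a)$ is marked in $h\cdot\mu$ exactly when
$$\sum_u\big(a_u+u(s)\big)=b_e(s+\rho),$$
that is, when $\sum_ua_u=t_e(s)$. The marks on table neurons are therefore equivalent to the published tables.

The soft weight at $(u,s,\beta)$ is $(-1)^{\beta+u(s)}$ plus standard Gaussian noise. Half the difference of the two weights with $\beta=0,1$ is $(-1)^{u(s)}+\mathcal N(0,\tfrac12)$. Their sum is independent noise.

So for $\mu_0$ the observation is equivalent to the view of the Gaussian system. For $\mu_1$ it is equivalent to that view together with $\rho$. The two values of $H(g\mid\omega^\circ)$ differ by
$$H(h\mid\text{view})-H(h\mid\text{view},\rho)=H(\rho\mid\text{view}).$$
Together with (7) and $\Gamma_S=\log|G|-H(g\mid\omega)$, this proves the lemma. ∎

## C Reduction to Local Entropy

**Proof of Theorem 4.2.** It suffices to estimate $H(g\mid\omega)$. Let $P$ be the number of network parameters, and let $M$ be a large integer.

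*Quantization.* Consider all points $\mu_i+k\sigma_i/M$, for all coordinates $i$ and all integers $|k|\le M^2$. They divide the real line into $\mathrm{poly}(P,M)$ cells. Let $z$ record the cell of each coordinate of $\omega$. The same cells are used for every coordinate, so quantization commutes with $G$.

From $z$, form $\omega'$ by choosing a uniform point in each bounded cell and a fixed point in each unbounded cell. Let $\varphi_i$ be the density of $\mathcal N(\mu_i,\sigma_i^2)$. Within distance $M\sigma_i$ of $\mu_i$, every cell has length at most $\sigma_i/M$. On that range, averaging $\varphi_i$ over cells changes it in $L^1$ by at most
$$\frac{\sigma_i}M\int|\varphi_i'|\le\frac1M.$$
The mass outside the range is at most $1/M^2$. Hence $(g,\omega')$ is within total variation $2P/M$ of $(g,\omega)$. Data processing gives
$$H(g\mid\omega)\le H(g\mid z)\le H(g\mid\omega').\tag{9}$$

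*Sampling from bits.* Approximate the cell distribution of each coordinate, to within total variation $1/M$, by a lookup table on $O(\log(PM))$ uniform bits. These tables can be computed in polynomial time by numerical integration.

Generate each $g_l$ by sorting $d_l$ independent keys of $\lceil\log(Md_l^2)\rceil$ bits, breaking ties by index. This permutation is within $1/M$ of uniform. The resulting pair $(\tilde g,\tilde z)$ is within $(P+L)/M$ of $(g,z)$.

Since $\log|G|\le P^2$, Lemma 2.4 and (9) show that some $M=\mathrm{poly}(P,1/\varepsilon)$ gives
$$|H(\tilde g\mid\tilde z)-H(g\mid\omega)|\le\varepsilon/2.$$

*Locality.* Every bit of $(\tilde g,\tilde z)$ can be computed from the random bits and the lookup tables using workspace $O(\log(PM))$. Indeed, one finds the neurons with the required ranks by counting smaller keys, and then reads one lookup table. The configuration graphs of these computations are branching programs of polynomial size, constructible in polynomial time.

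By Fact 2.2, each of $H(\tilde g,\tilde z)$ and $H(\tilde z)$ equals the entropy of an explicit 4-local map minus a known integer. Applying LOCAL ENTROPY to $\lceil4/\varepsilon\rceil$ independent copies of each map estimates each entropy to within $\varepsilon/4$. Their difference is $H(\tilde g\mid\tilde z)$, so we obtain $H(g\mid\omega)$, and hence $\Gamma_S$, to within $\varepsilon$. ∎
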